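\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Regularized continuation Newton methods without a rank assumption\\
for the underdetermined polynomial system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo and Xiao proved the global convergence of a continuation Newton method for
$m\le n$ equations in $n$ unknowns, assuming that the singular values of the
Jacobian matrices stay above some $c_\sigma>0$. The known iteration bounds under
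this assumption grow like $c_\sigma^{-2}$. We remove the assumption for
polynomial systems over the complex numbers. Our method follows a randomly
started, regularized Newton flow with Taylor steps and a trust-region time step.
For every system of $m$ equations of degree $d$, it reaches the relative residual
$\epsilon$ in at most $150\sqrt{m(m+1)\log(96d/\epsilon)}$ iterations in
expectation. With restarts, its expected arithmetic cost is polynomial in $n$,
$d$, $\log(1/\epsilon)$ and the cost of evaluating the system. These bounds
involve neither a condition number nor an average over systems. If the leading
forms define a complete intersection, the iterates converge superlinearly to a
solution, whatever the rank of the Jacobian matrix there.
\end{abstract}

\section{Introduction}

A feasible point of an equality constrained program, or a consistent initial
value of a differential-algebraic equation, is a solution of a system
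\begin{equation}\label{sys}
 F(x)=0
\end{equation}
with $m$ equations and $n\ge m$ unknowns. Let $J=F'$. Luo and Xiao \cite{LX}
solve \eqref{sys} by following the generalized Newton flow
\begin{equation}\label{newton}
 \frac{dx}{dt}=-J(x)^+F(x),
\end{equation}
along which $F$ decays like $e^{-t}$. They enlarge or reduce the time step by a
trust-region rule, and they reuse the Jacobian matrix. Their main theorem gives
$\liminf_k\|F(x_k)\|=0$ when $J$ is $L$-Lipschitz and the matrices $J_k$ used by
the method satisfy
\begin{equation}\label{rank}
 \sigma_{\min}(J_k)\ge c_\sigma>0,\qquad k=0,1,\dots.
\end{equation}
They also state local superlinear convergence under these assumptions (see,
however, Example~\ref{exlin}).

Assumption \eqref{rank} excludes the main difficulty, which is that the flow may
run into a point where $J$ loses rank. Near such points the known estimates
also become very weak. Under uniform full rank, the methods of Nesterov
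\cite{Nes} and of Polyak and Tremba \cite{PT} need
$O(L\|F(x_0)\|/c_\sigma^2+\log\log(1/\epsilon))$ iterations. Yudin and Gasnikov
\cite{YG} recently showed that methods of Gauss--Newton type cannot improve the
first term for general smooth maps. Fast convergence without full rank is known
locally, for example under error bounds \cite{YF,AAFV}, at semiregular solutions
\cite{Zeng}, and at roots of corank one \cite{KKZ}.

For polynomial systems over $\C$, homotopy methods avoid singular points with
probability one \cite{SW}. This alone does not bound their cost. Shub and Smale
\cite{SS5} bound the number of steps in terms of condition numbers along the
path. The solutions of Smale's 17th problem \cite{BP,BC,Lai}, and their extension
to structured systems \cite{BCL}, give polynomial cost on average over
\emph{random systems}. For a given system, the smoothed bound of B\"urgisser and
Cucker \cite{BC} is proportional to $1/\epsilon$, where $\epsilon$ is the size of
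a random perturbation of the coefficients. Algebraic methods such as \cite{Ren}
have worst-case guarantees, at a cost exponential in the number of equations.
We know of no earlier bound that holds for every system and is polynomial in both
$m$ and $\log(1/\epsilon)$, even for quadratic equations.

In this article we prove such a bound for a continuation Newton method. Let
$F:\C^n\to\C^m$ have components of degrees $d_1,\dots,d_m\ge1$, and put
\begin{equation}\label{Lam}
 d=\max_i d_i,\qquad D=\prod_i d_i,\qquad
 \Lambda=m+\Big(\sum_i d_i\Big)\Big(\sum_i\frac1{d_i}\Big).
\end{equation}
Then $m+m^2\le\Lambda\le m+m^2d$, and $\Lambda=m(m+1)$ for equal degrees. From now
on $\|\cdot\|$ is the maximum norm or its induced matrix norm, and
$\br x=\max\{1,\|x\|\}$. We always scale the equations so that \emph{the moduli of
the coefficients of each $F_i$ sum to at most one}. The relative residual is
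\[
 \eta(x)=\max_i\,|F_i(x)|/\br x^{d_i}.
\]
It is a backward error: $x$ becomes an exact solution after one coefficient of
each equation is changed by at most $\eta(x)$. Our results are as follows.
\begin{itemize}
\item For every $F$, the method reaches $\eta(x_k)\le\epsilon$ in at most
$150\sqrt{\Lambda\log(96d/\epsilon)}$ iterations in expectation. With restarts,
its expected arithmetic cost is polynomial (Theorem~\ref{thglobal}). The
expectation refers only to the random start.
\item If the leading forms of $F$ define a complete intersection, then $x_k$
converges superlinearly to a solution, which may be singular
(Theorem~\ref{thsuper}).
\item If the solutions are regular, the expected number of iterations before
Newton's method converges quadratically grows only like the square root of the
logarithm of their condition number (Theorem~\ref{thquad}).
\end{itemize}
These results concern complex solutions of polynomial systems. They do not cover
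general real smooth maps; Section~\ref{secex} discusses the restrictions.

The proof has two parts. First, a Taylor step is limited by the distance to the
nearest singularity of the trajectory in complex time, and the condition number
affects only the required order, through its logarithm. Second, although there
may be exponentially many singularities, they are shared among $D$ trajectories,
and the share of a random trajectory is only $O(\Lambda)$.

Several ingredients come from earlier work. For one polynomial in one variable,
Smale \cite{Sm} and Shub and Smale \cite{SS1} related the step size to the radius
of convergence of an inverse branch. Kim, Martens and Sutherland \cite{KMS}
bounded the average number of critical points that influence a path. Ours is a
multivariate argument of this kind. The start system and the random phase are
standard \cite{SW}, and averaging over all paths appears in \cite{SS5,BP}. Power
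series predictors are used in \cite{TVV}, and steps are validated with Taylor
models in \cite{vdH,GL}. A different regularization of the continuation Newton
method is given in \cite{LXL}.

Section~\ref{secmeth} constructs the method and Section~\ref{secan} analyzes it.
Section~\ref{secex} gives examples, and Section~\ref{seccon} concludes.

\section{Continuation Newton methods}\label{secmeth}

\subsection{The regularized continuous Newton flow}

We seek a solution on an affine subspace of dimension $m$. Choose
$a\in\C^{n-m}$ and $A\in\C^{(n-m)\times m}$ with entries of modulus at most
$1/(m+1)$, and set
\[
 x(z)=(z,\;a+Az),\qquad f(z)=F(x(z)),\qquad z\in\C^m.
\]
Then $\br{x(z)}=\br z$ and $\|x(z)-x(z')\|=\|z-z'\|$. Each $f_i$ has degree at most
$d_i$, and the moduli of its coefficients sum to at most one. Define
\[
 g_i(z)=z_i^{d_i}-1,\qquad H(z,\lambda)=g(z)+\lambda f(z),\qquad
 \bar\lambda=\frac1{32d}.
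\]
Draw $\omega$ uniformly from the $D$ zeros of $g$. Independently, draw $\theta$
uniformly from $[0,2\pi)$, and put $\gamma=\bar\lambda e^{\mathrm i\theta}$. All
probabilities below refer to $(\omega,\theta)$, with $F$, $a$ and $A$ fixed.
Differentiating $H(z(t),\gamma e^t)=0$ gives
\begin{equation}\label{flow}
 \frac{dz}{dt}=-\big(f'(z)+\gamma^{-1}e^{-t}g'(z)\big)^{-1}f(z).
\end{equation}
This is the Newton flow \eqref{newton} of $f$, with a vanishing diagonal term
added to the Jacobian matrix.

To locate zeros we use a standard contraction argument. For a polynomial map
$\Phi:\C^m\to\C^m$, call $(y,M,\delta)$ a \emph{certificate} if
\begin{equation}\label{cert}
 \|M\Phi(y)\|\le\delta/4,\qquad
 \|I-M\Phi'(z)\|\le1/2\quad\text{whenever }\|z-y\|\le\delta.
\end{equation}

\begin{lemma}\label{lemcert}
Under \eqref{cert}, $\Phi$ has exactly one zero $\zeta$ in the ball
$\|z-y\|\le\delta$, and $\|\zeta-y\|\le\delta/2$. On this ball
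$\|\Phi'(z)^{-1}\|\le2\|M\|$. The chord step $z\mapsto z-M\Phi(z)$ maps the ball
into itself and at least halves the distance to $\zeta$.
\end{lemma}
\begin{proof}
By the Neumann series, $M\Phi'(z)$ has an inverse of norm at most $2$. In
particular $M$ is invertible. The chord step is $\frac12$-Lipschitz on the ball
and moves its center by at most $\delta/4$. Apply the contraction principle.
\end{proof}

We say that the certificate \emph{certifies} $\zeta$. No zero has its distance
from $y$ in $(\delta/2,\delta]$. This has the following consequence.
\begin{quote}
$(*)$ Let $(y_s,M_s,\delta)$ be a certificate for $\Phi_s$ and let
$\Phi_s(\zeta_s)=0$, where $y_s$ and $\zeta_s$ are continuous on an interval. If
$\|\zeta_s-y_s\|\le\delta$ for one $s$, then $\|\zeta_s-y_s\|\le\delta/2$ for all
$s$.
\end{quote}

For $|\lambda|\le\bar\lambda$, the triple $(\omega,g'(\omega)^{-1},1/(8d))$ is a
certificate for $H(\cdot,\lambda)$. Indeed, the two norms in \eqref{cert} are at
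most $\bar\lambda$ and $e^{1/8}-1+\bar\lambda e^{1/8}<1/2$. Distinct zeros of $g$
are at least $4/d$ apart, so the $D$ balls are disjoint. Thus
\begin{equation}\label{start}
 \text{for }|\lambda|\le\bar\lambda,\quad H(\cdot,\lambda)\text{ has $D$ zeros with }
 \|z\|\le2\text{ and }\|H_z^{-1}\|\le2.
\end{equation}

Consider the smooth algebraic curve
\[
 V=\{(z,\lambda)\in\C^m\times\C:\ H(z,\lambda)=0,\ \det H_z(z,\lambda)\ne0\}.
\]
The function $\lambda$ is a local coordinate at every point of $V$. Let $X$ be the
smooth completion of $V$. It is a compact Riemann surface, possibly disconnected,
the set $X\setminus V$ is finite, and $z_1,\dots,z_m,\lambda$ are meromorphic on
$X$. By B\'ezout's theorem a fiber of $\lambda$ contains at most $D$ points of $V$.
Together with \eqref{start}, this shows that $\lambda:X\to\C\cup\{\infty\}$ is a
branched covering of degree $D$. We call
\[
 S=\{p\in X\setminus V:\ \lambda(p)\ne\infty\}
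\]
the set of \emph{singularities}. At each $p\in S$, either $z$ has a pole or
$\det H_z$ vanishes. By \eqref{start}, $|\lambda(p)|>\bar\lambda$.

\begin{property}[classical; see \cite{SW}]\label{prop}
For all but finitely many $\theta$, and for every $\omega$, the flow \eqref{flow}
has a solution $z(t)$, $t\in\mathbb R$, with $(z(t),\gamma e^t)\in V$ and
$z(-\infty)=\omega$. For each $t$, the $D$ choices of $\omega$ give the $D$ distinct
points of $X$ over $\gamma e^t$. The point $z(0)$ is certified by
$(\omega,g'(\omega)^{-1},1/(8d))$.
\end{property}
\begin{proof}
Discard those $\theta$ for which the ray $\gamma[0,\infty)$ meets $\lambda(S)$.
Over $\C\setminus\lambda(S)$ the covering is unbranched and its fibers lie in
$V$. Lift the ray from $(\omega,0)$. The last claim follows from $(*)$.
\end{proof}

From now on we exclude these finitely many values of $\theta$.

\subsection{The regularized continuation Newton method}

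At iteration $k$ we hold a time $t_k\ge0$, a time step $\Delta t_k$, an
approximation $z_k$ of $z(t_k)$, and an approximate inverse Jacobian matrix
$M_k$. We put $\lambda_k=\gamma e^{t_k}$ and
\begin{equation}\label{par}
 b=m+d+\big\lceil(k+2)^6(1+t_k)^4\big\rceil,\qquad B=2^b,\qquad
 \Gamma=B^{3d},\qquad K=18db.
\end{equation}
The dependence of these four numbers on $k$ is not displayed. Note that
$B\ge2^{64+d}$, $\Gamma\ge B^3$ and $2^{-K}=\Gamma^{-6}$.

First we apply $K$ chord steps $z\leftarrow z-M_kH(z,\lambda_k)$ to $z_k$, and call
the result $y$. Next, let $\lambda(s)=\lambda_ke^{s\Delta t_k}$, and let
$\tilde z(s)$ be the power series determined by
\begin{equation}\label{ztilde}
 H(\tilde z(s),\lambda(s))=H(y,\lambda_k),\qquad\tilde z(0)=y.
\end{equation}
It is the solution of \eqref{flow} through $(t_k,y)$, at the time
$t_k+s\Delta t_k$. We denote by
\[
 Z(s),\qquad Y(s),\qquad E(s)
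\]
the Taylor polynomials of degree $K$ of $\tilde z(s)$,
$H_z(\tilde z(s),\lambda(s))^{-1}$ and $\lambda(s)$, respectively. The trial point
is $Z(1)$.

\subsection{The trust-region updating strategy}

The ratio test of \cite{LX} compares the model with $F$ at the trial point. We
test the model along the whole step, which prevents a jump to another
trajectory. For a polynomial $P(s)=\sum_jP_js^j$ with vector or matrix
coefficients, let $\|P\|_*=\sum_j\|P_j\|$. The step is \emph{accepted} if
\begin{equation}\label{test}
 \|Z\|_*\le B,\quad\|Y\|_*\le B,\quad
 \|H(Z,E)\|_*\le\Gamma^{-3},\quad\|I-YH_z(Z,E)\|_*\le\Gamma^{-3}.
\end{equation}
The time step is doubled after an acceptance and halved after a rejection. We
start from $t_0=0$ and $\Delta t_0=1$, so induction gives
\begin{equation}\label{cap}
 \Delta t_k\le1+t_k.
\end{equation}

\subsection{The reuse of the Jacobian matrix}

Each iteration inverts a single matrix, $W=H_z(y,\lambda_k)^{-1}$. Start from
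$Z=y$ and $Y=W$, and work modulo $s^{K+1}$. Repeat the first of the assignments
\begin{equation}\label{series}
 Z\leftarrow Z-W\big(H(Z,E)-H(y,\lambda_k)\big),\qquad
 Y\leftarrow Y+\big(I-YH_z(Z,E)\big)W
\end{equation}
$K$ times, and then the second $K$ times. Each pass makes one more coefficient
correct, because $I-WH_z(Z,E)$ is divisible by $s$.

We count exact arithmetic operations, moduli, comparisons and the exponential in
$\lambda_k$ at unit cost. Suppose that $F$ is given by a program with $C_F$
additions, subtractions and multiplications. Then $H$ has such a program of
length $\ell=O(C_F+mn+md)$, and forward differentiation gives one of length
$O(m\ell)$ for $H_z$. The polynomials in \eqref{test} have degree at most
$(d+1)K$. They are therefore obtained exactly by running these programs modulo
$s^{(d+1)K+1}$. Since $m\le K$, one iteration costs
\begin{equation}\label{cost}
 O\big((C_F+mn+md+m^3)\,d^2K^3\big)
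\end{equation}
operations. Algorithm~\ref{alg} summarizes the method.

\begin{algorithm}[ht]
\caption{The regularized continuation Newton method}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\omega$ and $\theta$. Set $t_0=0$, $\Delta t_0=1$, $z_0=\omega$,
$M_0=g'(\omega)^{-1}$.
\FOR{$k=0,1,2,\dots$}
\STATE Set $x_k=x(z_k)$ and compute the parameters \eqref{par}.
\STATE Obtain $y$ from $z_k$ by $K$ chord steps with the matrix $M_k$.
\STATE Compute $E$, and compute $Z$ and $Y$ by \eqref{series}.
\IF{\eqref{test} holds}
\STATE $t_{k+1}=t_k+\Delta t_k$, $z_{k+1}=Z(1)$, $M_{k+1}=Y(1)$,
$\Delta t_{k+1}=2\Delta t_k$.
\ELSE
\STATE $t_{k+1}=t_k$, $z_{k+1}=z_k$, $M_{k+1}=M_k$, $\Delta t_{k+1}=\Delta t_k/2$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Algorithm analysis}\label{secan}

We first show that the iterates follow the trajectory $z(t)$, and we give a
condition under which a step is accepted. We then count the singularities and
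derive a lower bound on the time step. The convergence theorems follow from that
bound.

Two elementary estimates are used repeatedly. Each $H_i$ has degree at most $d+1$
in $(z,\lambda)$, and the moduli of its coefficients sum to at most $3$. Since
$3(d+1)^2(2B)^d\le\Gamma$,
\begin{equation}\label{lip}
 H\text{ and }H_z\text{ are $\Gamma$-Lipschitz, and }\|H_z\|\le\Gamma,
 \quad\text{on }\{\|(z,\lambda)\|\le2B\}.
\end{equation}
Next, let $\varphi$ be holomorphic with $\|\varphi\|\le C$ on $|s|<4$, and let $P$
be its Taylor polynomial of degree $K$. Cauchy's inequalities give
\begin{equation}\label{cauchy}
 \|P\|_*\le\tfrac43C,\qquad
 \|P(s)-\varphi(s)\|\le C2^{-K}=C\Gamma^{-6}\quad(|s|\le2).
\end{equation}
By \eqref{cap}, $|\lambda(s)|\le e^{5(1+t_k)}\le B$ for $|s|\le4$. Hence
\eqref{cauchy} applies to $\lambda(s)$ and $E(s)$ with $C=B$.

\begin{lemma}\label{lemtrack}
Algorithm~\ref{alg} is well defined. For each $k$ there is $\delta_k\le e^{-t_k}$
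such that $(z_k,M_k,\delta_k)$ certifies the zero $z(t_k)$ of $H(\cdot,\lambda_k)$.
Moreover,
\begin{equation}\label{res}
 \eta(x_k)\le96d\,e^{-t_k}.
\end{equation}
\end{lemma}
\begin{proof}
We prove the certificate and the bound $\|H(z_k,\lambda_k)\|\le1$ by induction. For
$k=0$ they follow from Property~\ref{prop} and
$\|H(\omega,\gamma)\|\le\bar\lambda$. Assume them for $k$. By
Lemma~\ref{lemcert}, the inverse $W$ exists and
\begin{equation}\label{yclose}
 \|y-z(t_k)\|\le2^{-K}=\Gamma^{-6}.
\end{equation}
There is nothing more to prove after a rejection. Suppose that the step is
accepted, and put $\delta=\Gamma^{-2}$. For $s\in[0,1]$ and $\|z-Z(s)\|\le\delta$,
the estimates \eqref{test}, \eqref{lip} and \eqref{cauchy} give
\begin{align*}
 \|H(Z(s),\lambda(s))\|&\le\Gamma^{-3}+B\Gamma^{-5}\le2\Gamma^{-3},\\
 \|I-Y(s)H_z(z,\lambda(s))\|&\le\Gamma^{-3}+B\Gamma\delta\le1/2.
\end{align*}
Since $2B\Gamma^{-3}\le\delta/4$, the triple $(Z(s),Y(s),\delta)$ is a certificate
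for $H(\cdot,\lambda(s))$. By \eqref{yclose} and $(*)$, it certifies
$z(t_k+s\Delta t_k)$. Take $s=1$ and note that $\delta\le1/B\le e^{-t_{k+1}}$. This
completes the induction.

Finally, $|\lambda_k||f_i(z_k)|\le1+|g_i(z_k)|\le3\br{z_k}^{d_i}$, which is
\eqref{res}.
\end{proof}

For real $t$, let $R(t)\in(0,\infty]$ be the radius of the largest open disc
centered at $t$ on which $z(\cdot)$ extends holomorphically with
$(z(w),\gamma e^w)\in V$. This radius belongs to the chosen trajectory: a
singularity on another sheet of $X$ does not reduce it. Inclusion of discs gives
$R(t)\le R(t')+|t-t'|$.

\begin{lemma}\label{lemaccept}
Suppose that $4\Delta t_k<R(t_k)$, and that $\|z(w)\|\le B/8$ and
$\|H_z(z(w),\gamma e^w)^{-1}\|\le B/8$ whenever $|w-t_k|\le4\Delta t_k$. Then step
$k$ is accepted.
\end{lemma}
\begin{proof}
By \eqref{lip} and \eqref{yclose}, $\|H(y,\lambda_k)\|\le\Gamma^{-5}$. Let $|s|\le4$
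and $w=t_k+s\Delta t_k$. By \eqref{lip}, the triple
\[
 \big(z(w),\ H_z(z(w),\lambda(s))^{-1},\ \Gamma^{-2}\big)
\]
is a certificate for $H(\cdot,\lambda(s))-H(y,\lambda_k)$. The certified zero is
holomorphic in $s$, by uniqueness and the implicit function theorem. It equals $y$
at $s=0$, by \eqref{yclose}. Hence it is the function $\tilde z(s)$ of
\eqref{ztilde}. By Lemma~\ref{lemcert}, both $\tilde z(s)$ and
$\tilde Y(s)=H_z(\tilde z(s),\lambda(s))^{-1}$ have norm at most $B/4$.

Now \eqref{cauchy} gives the first two conditions of \eqref{test}. It also shows
that on $|s|\le2$ the polynomials $Z,Y,E$ differ from $\tilde z,\tilde Y,\lambda$ by
at most $B\Gamma^{-6}$. On that disc, \eqref{lip} yields
\[
 \|H(Z,E)\|\le(1+B)\Gamma^{-5}\le\Gamma^{-4},\qquad
 \|I-YH_z(Z,E)\|\le(B+B^2)\Gamma^{-5}\le\Gamma^{-4}.
\]
A polynomial $P$ bounded by $C$ on $|s|\le2$ satisfies $\|P\|_*\le2C$. This gives
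the last two conditions.
\end{proof}

Next we count the singularities. We use the two-homogeneous B\'ezout theorem
\cite{MS,SW}: if $m+1$ polynomials have degrees at most $a_i$ in $z\in\C^m$ and at
most $b_i$ in $\lambda\in\C$, then the number of their isolated common zeros is at
most the coefficient of $\alpha^m\beta$ in $\prod_i(a_i\alpha+b_i\beta)$.

Let $e_p$ be the local degree of $\lambda$ at $p\in X$. Let $v$ be the vector of
meromorphic functions on $X$ that consists of $1$, of $z_1,\dots,z_m$, and of the
entries of $H_z^{-1}$.

\begin{lemma}\label{lemcount}
We have $\sum_{p\in S}e_p\le3\Lambda D$. Every linear combination of the entries of
$v$ has at most $\Lambda D$ poles on $X$, counted with multiplicity.
\end{lemma}
\begin{proof}
Let $\nu_p\ge0$ be the largest pole order of $z_1,\dots,z_m$ at $p$, and let
$\mu_p\ge0$ be the pole order of $\lambda$. Then $\sum_p\mu_p=D$. Put
$\nu=\sum_p\nu_p$ and $\kappa=\sum_i(d_i-1)$.

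A generic linear form $l(z)$ has pole order $\nu_p$ at every $p$. For generic
$c\in\C$, the equation $l(z)=c$ therefore has exactly $\nu$ distinct solutions on
$X$, all in $V$. Since $V$ is open in $\{H=0\}$, they are isolated zeros of
$(H,\,l-c)$. The bidegrees of this system are at most $(d_i,1)$ and $(1,0)$. Hence
$\nu\le\sum_iD/d_i$. As $\kappa+1\le\sum_id_i$, we obtain
\begin{equation}\label{bez}
 (\kappa+1)\nu+mD\le\Lambda D.
\end{equation}

Every minor of $H_z$ has degree at most $\kappa$ in $z$ and at most $m$ in
$\lambda$. Its order at $p$ is thus at least $-\kappa\nu_p-m\mu_p$. Consequently
\[
 h_p:=\ord_p(\det H_z)+\kappa\nu_p+m\mu_p\ge0,
\]
and by Cramer's rule the entries of $H_z^{-1}$ have pole order at most $h_p$. The
orders of $\det H_z$ sum to zero on $X$, so $\sum_ph_p=\kappa\nu+mD$. A linear
combination of the entries of $v$ has at most $\sum_p(h_p+\nu_p)$ poles. By
\eqref{bez}, this proves the second claim.

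Now fix $p\in S$, so that $\mu_p=0$. Choose a local coordinate $\tau$ at $p$ with
$\lambda=\lambda(p)+\tau^{e_p}$, and write $z[\tau]$ for the value of $z$. The
matrix
\[
 Q(z,z',\lambda)=\int_0^1H_z\big(z'+s(z-z'),\lambda\big)\,ds
\]
satisfies $Q\cdot(z-z')=H(z,\lambda)-H(z',\lambda)$, and $\det Q$ has degree at most
$\kappa$ in $(z,z')$. Hence
\[
 \psi(\tau,\tau')=(\tau\tau')^{\kappa\nu_p}
 \det Q\big(z[\tau],z[\tau'],\lambda(p)+\tau^{e_p}\big)
\]
is holomorphic near the origin. Let $\zeta^{e_p}=1$ and $\zeta\ne1$. For small
$\tau\ne0$, the coordinates $\tau$ and $\zeta\tau$ give distinct points of $V$ with
the same value of $\lambda$. Then $z[\tau]-z[\zeta\tau]$ is a nonzero null vector of
$Q$, and so $\psi(\tau,\zeta\tau)=0$.

Thus $\psi$ vanishes on $e_p-1$ distinct lines through the origin, and so does each
of its homogeneous parts. The parts of degree less than $e_p-1$ are therefore
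zero. Since $\psi(\tau,\tau)=\tau^{2\kappa\nu_p}\det H_z$, we conclude that
\[
 e_p-1\le2\kappa\nu_p+\ord_p(\det H_z)=h_p+\kappa\nu_p.
\]
Also $h_p+\nu_p\ge1$, because $z$ has a pole or $\det H_z$ vanishes at $p$. Hence
$e_p\le2h_p+(\kappa+1)\nu_p$. Summing over $S$ and using \eqref{bez} gives the first
claim.
\end{proof}

The factor $D$ in Lemma~\ref{lemcount} cancels when we average over $\omega$. For
$t\ge0$, put
\[
 r(t)=\min\{R(t),\,1+t\},\qquad r_*=\inf_{t\ge0}r(t)\le1.
\]
The function $r$ is $1$-Lipschitz.

\begin{lemma}\label{lemradius}
For all $T>0$ and $\varrho>0$,
\begin{equation}\label{radius}
 \E\int_0^T\frac{dt}{R(t)}\le\sqrt{6\Lambda T},\qquad
 \Prob(r_*<\varrho)\le6\Lambda\varrho.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $R(t)\le\varrho$. Let $w_0$ be a boundary point of the disc of radius
$R(t)$ about $t$. Since $\lambda$ is a finite branched covering, the point
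$(z(w),\gamma e^w)$ has a limit in $X$ as $w\to w_0$ within the disc. If this limit
is in $V$, the local inverse of $\lambda$ extends $z$ to a neighborhood of $w_0$. By
the maximality of $R(t)$, the limit is a point $p\in S$ for some $w_0$.

Put $\xi=t-w_0$. Then $0<|\xi|\le\varrho$ and
$\lambda(p)e^\xi=\bar\lambda e^{t+\mathrm i\theta}$. The point $(z(t),\gamma e^t)$ is
the endpoint of a lift to $V$ of the path $s\mapsto\lambda(p)e^{s\xi}$, $0<s\le1$,
and this lift tends to $p$ as $s\to0$. For given $p$ and $\xi$ there are at most
$e_p$ such lifts. Indeed, there are $e_p$ choices near $p$, and continuation in $V$
is unique. Different $\omega$ give different endpoints, by Property~\ref{prop}.
Therefore
\[
 \#\{\omega:R(t)\le\varrho\}\le\sum_{p\in S}e_p\,
 \#\big\{\xi:\ |\xi|\le\varrho,\ \lambda(p)e^\xi=\bar\lambda e^{t+\mathrm i\theta}\big\}.
\]
Integrate over $t\ge0$ and $0\le\theta<2\pi$. The translates of this half-strip by
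$2\pi\mathrm i\mathbb Z$ are disjoint, so each count on the right has integral at
most $\pi\varrho^2$. Dividing by $2\pi D$ and using Lemma~\ref{lemcount}, we get
\begin{equation}\label{key}
 \E\,\big|\{t\ge0:R(t)\le\varrho\}\big|\le\tfrac32\Lambda\varrho^2,
\end{equation}
where $|\cdot|$ denotes length. Since $1/R=\int_R^\infty\varrho^{-2}d\varrho$, it
follows that
\[
 \E\int_0^T\frac{dt}{R(t)}\le
 \int_0^\infty\min\big\{T,\tfrac32\Lambda\varrho^2\big\}\frac{d\varrho}{\varrho^2}
 =\sqrt{6\Lambda T}.
\]

The second claim is trivial for $\varrho>1$. If $r_*<\varrho\le1$, then
$R(t')<\varrho$ for some $t'\ge0$, and hence $R\le2\varrho$ on $[t',t'+\varrho]$. By
\eqref{key} and Markov's inequality, this has probability at most
$6\Lambda\varrho$.
\end{proof}

The next lemma takes the place of assumption \eqref{rank}. It shows that the
logarithm of the condition number is small enough for the order $K$ in
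\eqref{par}.

\begin{lemma}\label{lemorder}
There is a random integer $k_0\ge0$ with $\E k_0\le1+7\sqrt\Lambda$ such that every
step $k\ge k_0$ with $\Delta t_k\le r(t_k)/8$ is accepted.
\end{lemma}
\begin{proof}
Let $u=\log\|v\|_2$, where $\|\cdot\|_2$ is the Euclidean norm. This function is
nonnegative and subharmonic on $V$. For real $t$, put
\[
 \bar u(t)=\frac1{2\pi D}\int_0^{2\pi}
 \sum_{p:\ \lambda(p)=\bar\lambda e^{t+\mathrm i\vartheta}}u(p)\,d\vartheta.
\]
We first show that
\begin{equation}\label{jensen}
 \bar u(t)\le\Lambda(1+|t|).
\end{equation}
For $t\le0$, \eqref{start} gives $\bar u(t)\le\log(3\sqrt m)\le\Lambda$. For $t>0$, let
$c$ be a standard complex Gaussian vector. Almost surely $c^Tv$ vanishes
identically on no component of $X$. It then has at most $\Lambda D$ zeros, by
Lemma~\ref{lemcount}. The product of its values over a fiber of $\lambda$ is a
nonzero rational function $\Pi_c(\lambda)$ with at most $\Lambda D$ zeros. By
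Jensen's formula, the mean of $\log|\Pi_c|$ on $|\lambda|=\bar\lambda e^t$ exceeds its
mean on $|\lambda|=\bar\lambda$ by at most $\Lambda Dt$. For each $p\in V$, the
variable $\log|c^Tv(p)|-u(p)$ is integrable, and its law does not depend on $p$.
Averaging over $c$ thus gives $\bar u(t)\le\bar u(0)+\Lambda t$. This proves
\eqref{jensen}.

Let $\Omega$ be the union of the discs $|w-t|<r(t)$ over $t\ge0$. For $w\in\Omega$,
the point $(z(w),\gamma e^w)$ is obtained by continuation in $V$ along the vertical
segment from $\operatorname{Re}w$ to $w$. It is therefore independent of the disc
used, and we write $U(w)$ for the value of $u$ there. For fixed $\theta$ and $w$,
different choices of $\omega$ with $w\in\Omega$ give different points over
$\gamma e^w$, by uniqueness of continuation. Moreover, $\gamma e^w$ is uniformly
distributed on a circle. Hence
$\E[\mathbf 1_{w\in\Omega}U(w)]\le\bar u(\operatorname{Re}w)$. By \eqref{jensen}, the
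area integral
\[
 \mathcal I=\int_\Omega\frac{U(w)}{(1+|w|)^4}\,d^2w\qquad\text{satisfies}\qquad
 \E\,\mathcal I\le\Lambda\int_\C\frac{d^2w}{(1+|w|)^3}=\pi\Lambda.
\]

Let $t\ge0$ and $|w-t|\le r(t)/2$. The open disc of radius $r(t)/2$ about $w$ lies in
$\Omega$, and its points $w'$ satisfy $1+|w'|\le2(1+t)$. The sub-mean value
inequality gives
\[
 U(w)\le\frac{64(1+t)^4\,\mathcal I}{\pi r(t)^2}\le\frac{21(1+t)^4\,\mathcal I}{r_*^2}.
\]
Set $k_0=\lceil(42\,\mathcal I/r_*^2)^{1/6}\rceil$. For $k\ge k_0$ and
$|w-t_k|\le r(t_k)/2$, we have $U(w)\le\frac12(k+2)^6(1+t_k)^4$. At such points both
$\|z\|$ and $\|H_z^{-1}\|$ are at most $\sqrt m\,e^{U(w)}\le B/8$. So
Lemma~\ref{lemaccept} applies whenever $\Delta t_k\le r(t_k)/8$.

Finally, \eqref{radius} gives $\E r_*^{-2/5}\le\frac53(6\Lambda)^{2/5}$. By H\"older's
inequality,
\[
 \E k_0\le1+(42\pi\Lambda)^{1/6}\big(\tfrac53(6\Lambda)^{2/5}\big)^{5/6}
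 \le1+7\sqrt\Lambda.\qedhere
\]
\end{proof}

We can now bound the time step from below. Let $N(T)=\min\{k:t_k\ge T\}$. This
number counts both accepted and rejected steps.

\begin{lemma}\label{lemstep}
Almost surely, $\Delta t_k\ge r(t_k)/16$ for all $k\ge2k_0$, and $t_k\to\infty$.
Moreover, for every $T>0$,
\begin{equation}\label{steps}
 N(T)\le4k_0+6+\log_2\frac1{r_*}+34\int_0^T\frac{dt}{r(t)}.
\end{equation}
\end{lemma}
\begin{proof}
Almost surely $k_0<\infty$ and $r_*>0$. Let $q_k=r(t_k)/\Delta t_k$, so that
$q_0\le1$. A rejection doubles $q_k$. An acceptance gives $q_{k+1}\le(q_k+1)/2$,
since $r$ is $1$-Lipschitz. Thus $q_{k_0}\le2^{k_0}$. For $k\ge k_0$ a rejection
requires $q_k<8$, and so
\[
 q_{k+1}-1\le\max\{15,\ (q_k-1)/2\}.
\]
Hence $q_k\le16$ for $k\ge2k_0$. In particular $\Delta t_k\ge r_*/16$ for these $k$.
It follows that infinitely many steps are accepted and that $t_k\to\infty$.

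Write $N=N(T)$. We may assume $N\ge2k_0$. Let $N_a$ of the first $N$ steps be
accepted. Then $2^{N_a-(N-N_a)}=\Delta t_N\ge r_*/16$, which gives
$N\le2N_a+4+\log_2(1/r_*)$. An accepted step with $2k_0\le k\le N-2$ lies in $[0,T]$
and satisfies
\[
 \int_{t_k}^{t_{k+1}}\frac{dt}{r(t)}\ge\frac{\Delta t_k}{r(t_k)+\Delta t_k}\ge\frac1{17}.
\]
Hence $N_a\le2k_0+1+17\int_0^Tdt/r(t)$, and \eqref{steps} follows.
\end{proof}

\begin{theorem}[global convergence]\label{thglobal}
Let $F:\C^n\to\C^m$, $m\le n$, be any polynomial map, scaled as in the introduction.
Then the iterates of Algorithm~\ref{alg} satisfy $\eta(x_k)\to0$ almost surely, and
\begin{equation}\label{main}
 \E N(T)\le150\sqrt{\Lambda T}\qquad\text{for all }T\ge1.
\end{equation}
In particular, the following hold for $0<\epsilon<1$.
\begin{enumerate}
\item[(i)] The expected number of iterations until $\eta(x_k)\le\epsilon$ is at most
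$150\sqrt{\Lambda\log(96d/\epsilon)}$.
\item[(ii)] With restarts, the method finds a point with $\eta(x)\le\epsilon$ in an
expected number of operations that is at most $C_F+n$ times a universal
polynomial in $m$, $d$ and $\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The convergence follows from \eqref{res} and Lemma~\ref{lemstep}. We have
$1/r(t)\le1/R(t)+1/(1+t)$, and \eqref{radius} gives
$\E\log_2(1/r_*)\le\log_2(6e\Lambda)$. Taking expectations in \eqref{steps}, we
obtain
\[
 \E N(T)\le10+28\sqrt\Lambda+\log_2(6e\Lambda)+34\sqrt{6\Lambda T}+34\log(1+T).
\]
For $\Lambda\ge2$ and $T\ge1$, the five terms are at most $8$, $28$, $4$, $84$ and $25$
times $\sqrt{\Lambda T}$. This proves \eqref{main}. Claim (i) follows from
\eqref{res} with $T=\log(96d/\epsilon)$.

For (ii), keep this $T$ and stop as soon as $t_k\ge T$. If this has not happened
after $\lceil300\sqrt{\Lambda T}\rceil$ iterations, restart with a new pair
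$(\omega,\theta)$. By Markov's inequality, the expected number of runs is at most
two. Every executed iteration has $k=O(\sqrt{\Lambda T})$ and $t_k<T$, so
$K=O(d^2+d\Lambda^3T^7)$. Now use \eqref{cost} and $\Lambda\le m+m^2d$.
\end{proof}

Theorem~\ref{thglobal} also covers inconsistent systems, for which the iterates
must tend to infinity. To exclude this behavior we impose a condition on the terms
of highest degree. Let $F_i^{\rm top}$ and $f_i^{\rm top}$ be the homogeneous parts of
degree $d_i$. The leading forms define a \emph{complete intersection} if
\begin{equation}\label{top}
 \dim\{x\in\C^n:F^{\rm top}(x)=0\}=n-m.
\end{equation}
This condition always holds for $m=1$, and it holds for generic leading forms. It
places no restriction on the other coefficients. A generic linear subspace of
dimension $m$ meets an algebraic cone of dimension $n-m$ only at the origin. Since
$f^{\rm top}(z)=F^{\rm top}(z,Az)$, condition \eqref{top} implies that for almost
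every $A$,
\begin{equation}\label{cinf}
 c_\infty:=\min_{\|z\|=1}\|f^{\rm top}(z)\|>0.
\end{equation}

\begin{theorem}[superlinear convergence]\label{thsuper}
Assume \eqref{cinf}. Then
\begin{equation}\label{abs}
 \|F(x_k)\|\le(2/c_\infty)^d\,\eta(x_k)\qquad\text{whenever }\eta(x_k)\le c_\infty/2.
\end{equation}
Almost surely, $\Delta t_k\to\infty$ and $x_k$ converges to a solution $x^*$ of
\eqref{sys}. Moreover,
\[
 \|x_k-x^*\|\le C\exp\big(-c\,e^{k/34}\big)
\]
with constants $C,c>0$ that depend on the run. No assumption on the rank of
$J(x^*)$ is needed.
\end{theorem}
\begin{proof}
Let $\|z\|\ge1$. Some index $i$ has $|f_i^{\rm top}(z)|\ge c_\infty\|z\|^{d_i}$, and
the other terms of $f_i$ contribute at most $\|z\|^{d_i-1}$. Thus
$\eta(x(z))\ge c_\infty-1/\|z\|$. Since $c_\infty\le1$, every $z$ with
$\eta(x(z))\le c_\infty/2$ satisfies $\br z\le2/c_\infty$. This proves \eqref{abs}.

On the trajectory we have $\eta(x(z(t)))\le2e^{-t}/\bar\lambda$, so $z(t)$ is bounded
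as $t\to\infty$. The lifted ray tends to a point $p\in X$ with $\lambda(p)=\infty$.
Hence $z$ has no pole at $p$, and its value $z^*$ there satisfies $f(z^*)=0$. In a
local coordinate $\tau$ with $1/\lambda=\tau^{e_p}$, we have $z-z^*=O(\tau)$ and
$e_p\le D$. Together with Lemma~\ref{lemtrack}, this gives
\[
 \|x_k-x^*\|=\|z_k-z^*\|=O(e^{-t_k/D}),\qquad x^*=x(z^*).
\]

Since $S$ is finite, there is $t_*\ge0$ with $|\lambda|\le\bar\lambda e^{t_*}$ on $S$.
The trajectory continues in $V$ to the whole half-plane $\operatorname{Re}w>t_*$,
because this half-plane is simply connected. So $r(t)\ge\max\{r_*,\,t-t_*\}$. By
Lemma~\ref{lemstep}, $\Delta t_k\to\infty$, and $N(T)\le C'+34\log T$ for some $C'$ and
all $T\ge1$. Therefore $t_k\ge e^{(k-C')/34}$ for $k\ge C'$, which gives the stated
rate.
\end{proof}

The cost of an iteration grows with $t_k$. Near a regular solution it is therefore
better to finish with Newton's method. The last theorem says when this can be
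done.

\begin{theorem}[quadratic convergence]\label{thquad}
Assume \eqref{cinf}. Suppose that every zero $z^*$ of $f$ satisfies
$\br{z^*}\le\beta$ and $\|f'(z^*)^{-1}\|\le\beta$. Put
\[
 \Theta=2d^2(2\beta)^d,\qquad\delta=\frac1{4\beta\Theta},\qquad
 T_\beta=\log\frac{32d}{\delta^2}.
\]
Then, almost surely, Newton's method for $f$ converges Q-quadratically to
$\lim_jz_j$ from every $z_k$ with $k\ge N(T_\beta)$. Furthermore,
\[
 \E N(T_\beta)\le150\sqrt{\Lambda T_\beta}=O\big(\sqrt{\Lambda d\log(2\beta)}\big).
\]
\end{theorem}
\begin{proof}
Let $z^*=\lim_jz_j=\lim_{t\to\infty}z(t)$. On $\|z\|\le2\beta$, the number $\Theta$
bounds $\|g\|$, $\|g'\|$ and the Lipschitz constant of $f'$. Hence
$(z^*,f'(z^*)^{-1},\delta)$ is a certificate for $f+\chi g$ whenever
$|\chi|\le\delta^2$. This includes $\chi=0$, and $\chi=\gamma^{-1}e^{-t}$ for
$t\ge T_\beta$. By $(*)$, $\|z(t)-z^*\|\le\delta/2$ for all $t\ge T_\beta$.
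Lemma~\ref{lemtrack} then gives $\|z_k-z^*\|\le\delta$ for $k\ge N(T_\beta)$.

On this ball $\|f'(z)^{-1}\|\le2\beta$. A Newton step $z\mapsto z^+$ therefore satisfies
\[
 \|z^+-z^*\|\le\beta\Theta\|z-z^*\|^2\le\tfrac14\|z-z^*\|.
\]
The bound on the expectation is \eqref{main}.
\end{proof}

\begin{remark}
Assume \eqref{top}, and let $J$ have full row rank on a dense subset of the
solution set. Then a finite $\beta$ exists for almost every $(a,A)$. Indeed, the
subspace is the fiber over $a$ of the map $(x',x'')\mapsto x''-Ax'$. The singular
solutions form a set of dimension less than $n-m$, so almost every fiber misses
them. By Sard's theorem, almost every fiber is transversal to the regular
solutions. The zeros of $f$ are then simple, and hence finite in number.

For $m=n$, suppose that $\sigma_{\min}(J)\ge c_\sigma$ \emph{at the solutions only}.
Then $\|f'(z^*)^{-1}\|\le\sqrt m/c_\sigma$. So $c_\sigma$ enters our iteration bound
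through $\sqrt{\log(1/c_\sigma)}$, whereas it enters the bounds of \cite{Nes,PT}
through $c_\sigma^{-2}$.
\end{remark}

\section{Examples}\label{secex}

We report no numerical experiments. The following examples show the scope of the
theorems.

\begin{example}
Consider the equations $x_i^d+P_i(x)=0$, $i=1,\dots,m$. Here the $P_i$ are arbitrary
polynomials of degree less than $d$ in $n$ variables, and the moduli of the
coefficients of each sum to at most $C_0$. After division by $1+C_0$, we have
$c_\infty=1/(1+C_0)$ for every $(a,A)$. By Theorem~\ref{thglobal} and \eqref{abs}, the
unscaled absolute residual falls below $\epsilon$ after
\[
 O\Big(m\sqrt{d\log(2+C_0)+\log(1/\epsilon)}\Big)
\]
iterations in expectation. With restarts, the expected cost is polynomial. For
$m=n$ and $d\ge2$, the polynomial $\det J$ is not constant, so $J$ is singular on a
hypersurface. The solutions may lie on it, with multiplicity as large as $d^m$.
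\end{example}

\begin{example}
The restrictions in Theorem~\ref{thsuper} cannot simply be dropped. The equations
$x_j^2=x_j$ $(1\le j\le l)$ and $\sum_jw_jx_j=w_0$, with integer data, become
underdetermined when two unused variables are added. A polynomial bound for the
absolute residual of all solvable underdetermined systems would thus solve the
subset sum problem. The sum of the squares of these equations is a single quartic,
which satisfies \eqref{top}. Finding a \emph{real} zero of it again solves the
subset sum problem.
\end{example}

\begin{example}\label{exlin}
The superlinear rate stated in \cite[Theorem~2]{LX} can fail for the algorithm of
that paper, even under \eqref{rank}. Let $F(\tau,\tau')=h(\tau)$ on $\mathbb R^2$,
where $h(\tau)=\tau+(1-\cos\tau)/10$. Start at $(\tau_0,0)$ with $0<\tau_0\le\pi/2$.
While the Jacobian matrix is frozen, the iteration is
\[
 \tau_{k+1}=\tau_k-\frac{\Delta t_k}{1+\Delta t_k}\,\frac{h(\tau_k)}{h'(\tau_0)}
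 \in(0,\tau_k).
\]
The ratio of the actual to the predicted reduction is
$h'(\xi_k)/h'(\tau_0)\in[10/11,1]$ for some $\xi_k\in(0,\tau_0)$. By the rules of
\cite{LX}, every step is accepted, the time step doubles, and the Jacobian matrix
is never updated. Hence $\tau_{k+1}/\tau_k\to1-1/h'(\tau_0)>0$, however small
$\tau_0$ is. Our proofs do not use that theorem.
\end{example}

\section{Conclusions}\label{seccon}

For polynomial systems over $\C$, a continuation Newton method with a trust-region
time step needs no lower bound on the singular values of the Jacobian matrix. With
a vanishing regularization, a random start and Taylor steps, it reaches the
relative residual $\epsilon$ on every system in
$O(\sqrt{\Lambda\log(2d/\epsilon)})$ expected iterations. With restarts, its
expected cost is polynomial. Under \eqref{top}, and for almost every choice of the
subspace, it converges superlinearly to a solution.

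The order $K$ in \eqref{par} was chosen to keep the proofs short, and it is far too
large for practical use. Our operation counts assume exact arithmetic. An
economical choice of the order and an analysis of rounding errors remain to be
done.

\end{document}
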